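\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EI}{\mathrm{EI}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for Data-Driven Bayesian\\
Nonparametric Black-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{wang2020}, which states
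that the optimality gap of the Kriging-based algorithm DaBNO-K tends to zero
in probability. The proof consists of one telescoping sum and one pigeonhole
count. It needs neither uniform convergence of the surrogate nor density of the
evaluated points. Under the Kriging model it gives convergence in mean, even
with one replication per point. We make explicit two conventions that the
original statement omits: the Monte Carlo sample size grows, and a tie in the
selection step is broken at random. Counterexamples show that neither can simply
be dropped. A separate argument treats a fixed response function in the native
space of the kernel when the number of replications grows.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\X}\ g(x)=\int f(x,P)\,\pi(dP),
\end{equation}
where $x\in\X\subset\mathbb{R}^d$ is a decision and
$f(x,P)=\E_{u\sim P}[h(x,u)]$ is the mean output of an expensive simulator $h$
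whose random input $u$ has distribution $P$. The true input distribution is
unknown, and $\pi$ is its Dirichlet process posterior given $s$ data points. In
an inventory system, for example, $x$ is an ordering policy, $u$ is the demand,
and $\pi$ summarizes past demands. The data are held fixed throughout, and
$x_s$ denotes a minimizer of $g$.

\citet{wang2020} introduced \eqref{eq:problem} under the name DaBNO, together
with an expected improvement (EI) algorithm for it, DaBNO-K. Let $\hat x_N^*$
be the output of this algorithm with simulation budget $N$. Their main theorem
(their Theorem~3) states that if $\X$ is compact and the parameters of the
Kriging model are known, then
\begin{equation}\label{eq:claim}
 g(\hat x_N^*)-g(x_s)=o_p(1)\qquad\text{as }N\to\infty .
\end{equation}

\subsection{Motivation}

The original argument passes through two statements about the whole search
space. The first is that the surrogate converges to $g$ uniformly. To obtain
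it, the number of replications and the Monte Carlo sample size are sent to
infinity, and error bounds for noiseless Kriging are invoked. The second is
that the evaluated decisions are dense in $\X$, which is argued through an
auxiliary stopping rule.

Error bounds of this kind require a space-filling design
\citep[see][]{stuart2018}. Here the design would have to fill the space of
pairs $(x,P)$, and density in $\X$ does not provide that. On the other hand,
\eqref{eq:claim} concerns only the returned point. This suggests bounding its
optimality gap directly by the quantity that the algorithm maximizes.

\subsection{Literature Review}

For noiseless EI \citep{jones1998}, \citet{vazquez2010} prove density of the
design under a condition on the kernel, and \citet{bull2011} obtains rates for
functions in the native space. \citet{yarotsky2013} shows that smoothness of
the objective alone does not ensure convergence. \citet{bect2019} prove
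consistency of EI and of the knowledge gradient for sample paths of a
continuous Gaussian process, using supermartingales and the convergence of
random Gaussian measures. For integrated objectives such as
\eqref{eq:problem}, \citet{williams2000} choose the decision by EI and the
integration variable by a second criterion, and \citet{toscano2022} prove
consistency of a knowledge gradient method.

Two works are closest to ours. \citet{wang2025} study noisy EI under a Gaussian
process prior, including the incumbent used by DaBNO-K, when the objective is
observed directly. They obtain rates for the cumulative regret by a much longer
argument that uses confidence bounds, time-varying discretizations and
information gain. \citet{wuthrich2021} bound the Bayesian simple regret of
noiseless EI on a finite set by comparing the progress of one step with the
remaining gap. Neither treats an integrated objective. For a fixed function
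observed with noise, \citet{wang2026} obtain rates with a different incumbent
and a growing number of replications.

Our proof borrows from this literature. The comparison of progress with the gap
is the idea of \citet{wuthrich2021}, and the monotonicity of the expected loss
is the starting point of \citet{bect2019}. Splitting EI into an exploitation
term and a standard deviation is standard \citep{bull2011,wang2025}, as is
counting design points in small cells \citep{bull2011}. For a fixed response
function we also use the observation of \citet{vazquez2010} that a small EI
forces a small variance when the predictor is bounded.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove a \textbf{\emph{finite-budget inequality}} for the optimality
gap (Lemma~\ref{lem:gap}) using only the tower property and the definition of
the algorithm. With a pigeonhole count (Lemma~\ref{lem:var}), it gives
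\eqref{eq:claim} in mean under the Kriging model, for any number of
replications (Theorem~\ref{thm:main}). No interpolation bound, martingale
convergence theorem or Gaussian tail bound is used.

\item We identify the \textbf{\emph{conventions}} that \eqref{eq:claim}
requires. The statement is false if the Monte Carlo sample size stays fixed, and
also if an arbitrary maximizer of the selection criterion is allowed
(Proposition~\ref{prop:counter}).

\item The original paper models $f$ as a random process, but its proof uses
interpolation bounds and many replications, which suggests a
\textbf{\emph{fixed response function}}. We prove \eqref{eq:claim} under this
second reading too (Theorem~\ref{thm:fixed}).
\end{enumerate}

Section~\ref{sec:model} describes the surrogate model and
Section~\ref{sec:algo} the algorithm. Section~\ref{sec:conv} states the
results, and Section~\ref{sec:concl} concludes. The proofs follow the
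references. The proof of the main theorem, including both lemmas, is
Section~\ref{ec:main}.

\section{The Kriging surrogate model}\label{sec:model}

\subsection{Model of $f(x,P)$}

An input distribution is described by its marginals $P^{(1)},\dots,P^{(l)}$,
which have finite second moments. With the quadratic Wasserstein distance $d_W$
in each coordinate, such vectors form a complete separable metric space. Let
$\cP$ be a closed subset of it on which the Borel probability measure $\pi$ is
concentrated. We do not assume that $\cP$ is compact. For $z=(x,P)$, the model
of \citet{wang2020} is
\begin{equation}\label{eq:model}
 f(z)=\ell(z)^\top\beta+W(z),\qquad \bar y_i=f(z_i)+\epsilon_i .
\end{equation}
Here $\beta\sim N(b,\Omega)$, and we take the trend functions $\ell$ to be
bounded and continuous. The centered Gaussian process $W$ has covariance
$\tau^2r_\X r_\cP$, where $\tau>0$ and
\[
 r_\X(x,x')=\exp\Big(-\sum_{i}\frac{(x^{(i)}-x'^{(i)})^2}{2\theta_{1,i}^2}\Big),
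 \qquad
 r_\cP(P,P')=\exp\Big(-\sum_{j}\frac{d_W^2(P^{(j)},P'^{(j)})}{2\theta_{2,j}^2}\Big).
\]
The observation $\bar y_i$ is the average of $r$ replications at $z_i$, so
$\epsilon_i\sim N(0,\lambda)$ with $\lambda=\sigma_\epsilon^2/r>0$. The
variables $\beta,W,\epsilon_1,\epsilon_2,\dots$ are independent. Let $m$ and
$k$ be the prior mean and covariance of $f$. Both are bounded and continuous,
and we put $\kappa=\sup_z k(z,z)$.

Write $\|\cdot\|$ for the supremum norm on the compact set $\X$. We use a
jointly measurable version of $f$ such that
\begin{equation}\label{eq:reg}
 f(\cdot,P)\text{ is continuous for every }P,\qquad
 A:=\int\E\|f(\cdot,P)\|\,\pi(dP)<\infty .
\end{equation}
To obtain one, rescale so that $\theta_{1,i}=1$ and take
$W(x,P)=\tau e^{-|x|^2/2}\sum_{\nu\in\mathbb{N}_0^d}x^\nu\xi_\nu(P)/\sqrt{\nu!}$,
where the $\xi_\nu$ are independent measurable centered Gaussian processes with
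covariance $r_\cP$. Since $\sum_\nu\|x^\nu\|/\sqrt{\nu!}<\infty$, for each $P$
the series converges uniformly in $x$ almost surely, and $A<\infty$. Where it
does not converge uniformly, set $W(\cdot,P)=0$.

Let $m_t$ and $k_t$ be the Kriging mean and covariance computed from $t$
observations. The variance $k_t(z,z)\le\kappa$ depends only on
$z,z_1,\dots,z_t$. With these points held fixed, it is the least mean squared
error under \eqref{eq:model} of an affine predictor of $f(z)$ from
$\bar y_1,\dots,\bar y_t$.

\subsection{Monte Carlo model of $g(x)$}

At step $t$ the algorithm draws $Q_{t,1},\dots,Q_{t,M}$ independently from
$\pi$; our $M$ is the $N_{MC}$ of \citet{wang2020}. Define
\begin{gather*}
 g_t(x)=\frac1M\sum_{j}f(x,Q_{t,j}),\qquad
 \mu_t(x)=\frac1M\sum_{j}m_t(x,Q_{t,j}),\\
 \sigma_t^2(x)=\frac1{M^2}\sum_{i,j}k_t\big((x,Q_{t,i}),(x,Q_{t,j})\big).
\end{gather*}
Let $\E_t$ denote expectation given everything the algorithm has drawn or
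observed before it receives $\bar y_{t+1}$. Each design point is a function of
earlier observations and of draws that are independent of $f$ and the noise.
Hence, under \eqref{eq:model}, the usual conditioning formulas apply
\citep[see][Section~2.3]{bect2019}, and the conditional law of $g_t(x)$ is
$N(\mu_t(x),\sigma_t^2(x))$. This also holds when $x$ is itself determined by
the conditioning information.

\section{The DaBNO-K algorithm}\label{sec:algo}

Let $\V_t=\{x_1,\dots,x_t\}$ be the set of evaluated decisions. The incumbent,
its value and the selection criterion are
\begin{equation}\label{eq:EI}
 \hat x_t\in\argmin_{x\in\V_t}\mu_t(x),\qquad T_t=\mu_t(\hat x_t),\qquad
 \EI_t(x)=\int\big(T_t-\mu_t(x)+\sigma_t(x)y\big)^+\,d\Phi(y),
\end{equation}
where $\Phi$ is the standard normal distribution function. Under
\eqref{eq:model}, $\EI_t(x)=\E_t(T_t-g_t(x))^+$.

\citet{wang2020} write their criterion as a function of the candidate pair
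$z=(x,P)$. It is \eqref{eq:EI} with $\sigma_t^2(x)$ replaced by the variance of
the updated mean plus the updated variance. If $c$ is the posterior covariance
of $g_t(x)$ and $f(z)$, this sum is
\[
 \frac{c^2}{k_t(z,z)+\lambda}
 +\Big(\sigma_t^2(x)-\frac{c^2}{k_t(z,z)+\lambda}\Big)=\sigma_t^2(x).
\]
Their criterion therefore equals $\EI_t(x)$, and \emph{all values of $P$ are
tied}. We break the tie at random. Otherwise the following is their algorithm.

\begin{algo}[DaBNO-K]\label{alg}
Let $n=\lceil N/r\rceil>n_0\ge1$.
\begin{enumerate}
\item \textbf{Initialization.} Choose $x_1,\dots,x_{n_0}$ in advance, draw
$P_1,\dots,P_{n_0}$ independently from $\pi$, and observe $\bar y_i$ at
$z_i=(x_i,P_i)$.
\item For $t=n_0,\dots,n-1$:
\begin{enumerate}
\item Draw a fresh sample $Q_{t,1},\dots,Q_{t,M}$.
\item \textbf{Selection.} Choose $x_{t+1}\in\argmax_{x\in\X}\EI_t(x)$, and
choose $P_{t+1}$ uniformly at random from $Q_{t,1},\dots,Q_{t,M}$.
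\item \textbf{Update.} Observe $\bar y_{t+1}$ at $z_{t+1}=(x_{t+1},P_{t+1})$.
\end{enumerate}
\item Draw $Q_{n,1},\dots,Q_{n,M}$, or reuse the last sample, and return
$\hat x_N^*=\hat x_n$.
\end{enumerate}
Ties among decisions are broken in any measurable way.
\end{algo}

\section{Convergence analysis of the algorithm}\label{sec:conv}

The following are Assumptions~2 and~3 of \citet{wang2020}, the latter read as
including the model to which the parameters belong.

\begin{assumption}\label{as:compact}
The decision set $\X$ is compact.
\end{assumption}

\begin{assumption}\label{as:model}
The response and the observations follow the Kriging model \eqref{eq:model},
whose parameters are known.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:compact}--\ref{as:model}, Algorithm~\ref{alg}
satisfies
\[
 \E\big[g(\hat x_N^*)-g(x_s)\big]\to0
\]
as $n=\lceil N/r\rceil$ and $M$ tend to infinity, at any relative speed and
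uniformly in $r\ge1$. In particular, $g(\hat x_N^*)-g(x_s)=o_p(1)$.
\end{theorem}

The proof has two steps. Put
\[
 L=n-n_0,\qquad e_M=\E\|g_t-g\|,\qquad
 \bar\sigma_n=\frac1L\sum_{t=n_0}^{n-1}\E\,\sigma_t(x_{t+1}).
\]
The Monte Carlo error $e_M$ is the same for all $t$, because each sample is
independent of $f$. The first step compares the output with a finite set $S$ of
competitors, which the algorithm need never visit.

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{as:compact}--\ref{as:model}, for every nonempty finite
$S\subset\X$ and every rule for choosing $P_{t+1}$,
\[
 \E\,g(\hat x_n)-\E\min_S g\ \le\
 4e_M+|S|\Big(\frac{2A}{L}+2e_M+\bar\sigma_n\Big).
\]
\end{lemma}

The second step controls the uncertainty at the selected points only.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:compact}, if the $P_{t+1}$ are chosen as in
Algorithm~\ref{alg}, then $\bar\sigma_n\to0$ as $n\to\infty$, uniformly in $M$
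and $r$. This holds however the observations are generated.
\end{lemma}

Convergence of the solution follows as in the original paper.

\begin{corollary}\label{cor}
If, in addition, $g$ almost surely has a unique minimizer, then
$\hat x_N^*\to_p x_s$ in the limit of Theorem~\ref{thm:main}.
\end{corollary}

The limit $M\to\infty$ is taken in the original proof but is missing from the
original statement, and the tie is not discussed there. Both matter.

\begin{proposition}\label{prop:counter}
There are instances satisfying Assumptions~\ref{as:compact}--\ref{as:model}
with the following properties.
\begin{itemize}
\item[(i)] If the tie is always broken by $P_{t+1}=P_1$, then
$\inf_{n,M,r}\PP\big(g(\hat x_n)-g(x_s)\ge1\big)>0$.
\item[(ii)] For any given $M$ (on which the instance depends),
$\inf_{n,r}\PP\big(g(\hat x_n)-g(x_s)\ge1/2\big)>0$, however the tie is broken.
\end{itemize}
\end{proposition}

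\begin{remark}\label{rem:rules}
The rule for $P_{t+1}$ enters only through Lemma~\ref{lem:var}, so the
conclusion of Theorem~\ref{thm:main} holds for every rule with
$\bar\sigma_n\to0$. This condition is weaker than the uniform decay of $k_t$ on
which the original proof relies. The proof also applies to any bounded
continuous $m$ and $k$ that satisfy \eqref{eq:reg}. The vague prior on a
constant trend, used in the experiments of \citet{wang2020}, is covered in
Section~\ref{ec:vague}.
\end{remark}

Finally, suppose that $f$ is a fixed function and that \eqref{eq:model} is only
a working model. Let $\cH$ be the native space (reproducing kernel Hilbert
space) of $k$, which is the usual setting for Kriging error bounds. As in the
original proof, we now let $r$ grow as well.

\begin{theorem}\label{thm:fixed}
Suppose Assumption~\ref{as:compact} holds, $f-m\in\cH$, and $\pi$ has no atoms.
Suppose the errors $\epsilon_i=\bar y_i-f(z_i)$ satisfy
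$\E\epsilon_i^2\le c_0/r$ for a constant $c_0$. Then for every $\eta>0$,
Algorithm~\ref{alg} satisfies
\[
 \lim_{n\to\infty}\ \limsup_{M,r\to\infty}\
 \PP\big(g(\hat x_n)-g(x_s)>\eta\big)=0 .
\]
\end{theorem}

The condition on the errors holds for every bounded simulator $h$. A Dirichlet
process has no atoms unless its base distribution is a point mass, since the
probability of a suitable set then has a Beta distribution.

\section{Conclusion}\label{sec:concl}

Up to Monte Carlo error, the expected gap of DaBNO-K against a finite set is at
most the size of that set times the expected maximal EI. The exploitation part
of this EI telescopes, and the exploration part vanishes on average by
counting. This proves the main theorem of \citet{wang2020} once the Monte Carlo
size and the choice of input distribution are specified. We make no claim for a
fixed $f$ with $f-m\notin\cH$, or for a fixed $f$ with bounded $r$. The
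original argument does not establish these cases either.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}{\Large\bfseries Proofs of Statements}\end{center}

\section{Proof of the main theorem (Theorem~\ref{thm:main})}\label{ec:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
Fix $n_0\le t<n$. Let $w$ be whichever of $\hat x_t$ and $x_{t+1}$ has the
smaller value of $\mu_t$, and put $U_t=\mu_t(w)$. Thus
$T_t-U_t=(T_t-\mu_t(x_{t+1}))^+$. At every later step $v\le n$ we have
$w\in\V_v$, so the tower property gives
\begin{equation}\label{eq:mono}
 \E T_v\le\E\mu_v(w)=\E g_v(w)\le\E g_t(w)+2e_M=\E U_t+2e_M .
\end{equation}
Next, $T_t-\min_Sg_t\le\sum_{x\in S}(T_t-g_t(x))^+$. Each summand has
conditional expectation $\EI_t(x)\le\EI_t(x_{t+1})$, and
$\EI_t(x_{t+1})\le T_t-U_t+\sigma_t(x_{t+1})$ by \eqref{eq:EI}. Hence
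\begin{equation}\label{eq:union}
 \E T_t-\E\min_Sg_t\le|S|\,\big(\E T_t-\E U_t+\E\sigma_t(x_{t+1})\big).
\end{equation}
On the left, $\E\min_Sg_t\le\E\min_Sg+e_M$, and \eqref{eq:mono} with $v=n$
gives
\[
 \E g(\hat x_n)\le\E g_n(\hat x_n)+e_M=\E T_n+e_M\le\E T_t+3e_M .
\]
On the right, use \eqref{eq:mono} with $v=t+1$. Then \eqref{eq:union} yields
\[
 \E g(\hat x_n)-\E\min_Sg\le
 4e_M+|S|\,\big(\E T_t-\E T_{t+1}+2e_M+\E\sigma_t(x_{t+1})\big).
\]
Average over $t=n_0,\dots,n-1$. The differences telescope, and
$|\E T_t|=|\E g_t(\hat x_t)|\le A$ for every $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:var}}]
The variance of an average is at most the average of the variances. Since
$P_{t+1}$ is chosen uniformly from the Monte Carlo sample after $x_{t+1}$ is
fixed,
\[
 \E\sigma_t^2(x_{t+1})\le\E k_t(z_{t+1},z_{t+1}),
 \qquad\text{and $P_{t+1}$ has law $\pi$.}
\]
Fix $\eta>0$ and an integer $q\ge\sigma_\epsilon^2/\eta$. As $\cP$ is complete
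and separable, some compact $K\subset\cP$ has $\pi(K)\ge1-\eta$. As $k$ is
continuous, $\X\times K$ can be split into finitely many cells, say $J$, within
each of which the prior variance of $f(z)-f(z')$ is at most $\eta$.

Suppose $z_{t+1}$ falls in a cell that already holds $q$ design points. With
the design held fixed, the average of $\bar y_i-m(z_i)$ over these points
predicts $f(z_{t+1})-m(z_{t+1})$ with mean squared error at most
$\eta+\lambda/q\le2\eta$ under \eqref{eq:model}. So
$k_t(z_{t+1},z_{t+1})\le2\eta$. At all other steps we use the bound $\kappa$.
At most $qJ$ steps fall in a cell holding fewer than $q$ points, and each step
falls outside $\X\times K$ with probability at most $\eta$. By Jensen's
inequality,
\[
 \bar\sigma_n^2\le\frac1L\sum_{t=n_0}^{n-1}\E k_t(z_{t+1},z_{t+1})
 \le2\eta+\kappa\Big(\eta+\frac{qJ}{L}\Big).
\]
The right side does not depend on $M$ or $r$. Let $n\to\infty$ and then
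$\eta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $S\subset\X$ be a finite $\delta$-net of $\X$, and put
\[
 \omega(\delta)=\int\E\max_{|x-x'|\le\delta}|f(x,P)-f(x',P)|\,\pi(dP).
\]
By \eqref{eq:reg} and dominated convergence, $\omega(\delta)\to0$ as
$\delta\to0$. It bounds the expected modulus of continuity of both $g$ and
$g_t$. Given $f$, the value $g_t(x)$ is an average of $M$ independent variables
with mean $g(x)$. Therefore
\begin{equation}\label{eq:mc}
 e_M\le2\omega(\delta)+\sum_{x\in S}\E|g_t(x)-g(x)|
 \le2\omega(\delta)+|S|\Big(\frac{\sup_z\E f(z)^2}{M}\Big)^{1/2},
\end{equation}
and so $e_M\to0$, because $\delta$ is arbitrary. Also
$\E\min_Sg\le\E g(x_s)+\omega(\delta)$. Lemmas~\ref{lem:gap}
and~\ref{lem:var} now give
\[
 \limsup_{n,M\to\infty}\ \sup_{r\ge1}\ \E\big[g(\hat x_n)-g(x_s)\big]
 \le\omega(\delta).
\]
Let $\delta\to0$. The gap is nonnegative, so Markov's inequality gives
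convergence in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
For $\eta>0$, the variable $\gamma=\inf\{g(x)-g(x_s):|x-x_s|\ge\eta\}$ is
almost surely positive, by continuity and compactness. For every $c>0$,
\[
 \PP(|\hat x_n-x_s|\ge\eta)\le\PP(\gamma\le c)
 +\PP\big(g(\hat x_n)-g(x_s)>c\big).
\]
Apply Theorem~\ref{thm:main} and let $c\to0$.
\end{proof}

\section{Proof of the counterexamples (Proposition~\ref{prop:counter})}

Let $\X=\{0,1\}$, with both points in the initial design. Let $u\in\{0,1\}$,
and identify $P$ with $p=P(u=1)$. Take $\pi=\mathrm{Beta}(2,2)$, which is the
Dirichlet process posterior for concentration $2$, a uniform base distribution
and the data $\{0,1\}$. Here $d_W^2(p,p')=|p-p'|$. Hence
$D(p)=W(1,p)-W(0,p)$ is a stationary Ornstein--Uhlenbeck process with variance
in $(0,2\tau^2]$, and it is independent of the process $W(1,p)+W(0,p)$.

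\medskip\noindent\textbf{Proof of (i).}
Take the trend to be zero, so that $Y:=g(1)-g(0)=\int D\,d\pi$. Let
$\mathcal G$ be generated by the algorithm's random draws, the noise, and the
values $W(x,p_i)$ for $x\in\X$ and $i\le n_0$. The output is
$\mathcal G$-measurable. Given $\mathcal G$, the process $D$ is conditioned
only on its values at $p_1,\dots,p_{n_0}$. By the Markov property it splits
into independent pieces on the intervals cut out by these points. Each piece is
an Ornstein--Uhlenbeck process pinned at one or both ends, and has strictly
positive covariance in the interior of its interval. So $Y$ is conditionally
normal with positive variance. Whichever point is returned,
\[
 \PP\big(g(\hat x_n)-g(x_s)\ge1\big)\ge
 \E\min\big\{\PP(Y\ge1\mid\mathcal G),\,\PP(Y\le-1\mid\mathcal G)\big\}>0,
\]
and the middle expression does not depend on $n$, $M$ or $r$.

\medskip\noindent\textbf{Proof of (ii).}
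Take the known trend $x(6p-2)$, and write the final Monte Carlo sample as
$Q_1,\dots,Q_M\in[0,1]$. Then
\[
 g(1)-g(0)=1+\int D\,d\pi,\qquad
 \mu_n(1)-\mu_n(0)=\frac1M\sum_j(6Q_j-2)+\E_n\Big[\frac1M\sum_jD(Q_j)\Big].
\]
By Jensen's inequality, each of the two terms involving $D$ has second moment
at most $2\tau^2$. By Chebyshev's inequality, outside an event of probability
at most $10\tau^2$ their absolute values are below $1/2$ and $1$, respectively.
If also every $Q_j\le1/6$, the algorithm returns $x=1$ although
$g(1)-g(0)>1/2$. This has probability at least $\pi([0,1/6])^M-10\tau^2$, which
is positive for small $\tau$.\qed

\section{Proof for a fixed response function (Theorem~\ref{thm:fixed})}

Let $B=\|f-m\|_\cH$ and $C=\sup|f|+B\sqrt\kappa$. The function $f$ is bounded
and continuous because $m$ and $k$ are.

\medskip\noindent\textbf{Step 1: an error bound.}
We show that there is a random variable $\Delta\ge0$, with $\Delta\to_p0$ as
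$M,r\to\infty$ for fixed $n$, such that
\begin{equation}\label{eq:cal}
 |\mu_v(x)-g(x)|\le B\sigma_t(x)+\Delta
 \qquad(x\in\X,\ n_0\le t\le v\le n).
\end{equation}
Put $\psi_{t,x}=M^{-1}\sum_jk(\cdot,(x,Q_{t,j}))$. The least squares property
of Kriging reads
\begin{equation}\label{eq:ls}
 \sigma_t^2(x)=\min_{a\in\mathbb{R}^t}
 \Big\|\sum_{i\le t}a_ik(\cdot,z_i)-\psi_{t,x}\Big\|_\cH^2+\lambda|a|^2,
\end{equation}
and the minimizer $a$ is the vector of Kriging weights. By the reproducing
property,
\[
 |\mu_t(x)-g_t(x)|
 =\Big|\Big\langle f-m,\sum_ia_ik(\cdot,z_i)-\psi_{t,x}\Big\rangle_\cH
 +\sum_ia_i\epsilon_i\Big|\le B\sigma_t(x)+|a|\,|\epsilon|,
\]
where $\epsilon=(\epsilon_1,\dots,\epsilon_n)$.

To bound $|a|$, let $\Lambda$ be the least eigenvalue of
$(\tau^2r_\cP(P_i,P_j))_{i,j\le n}$. The $P_i$ are independent with law $\pi$.
So they are almost surely distinct, and the law of $\Lambda$ does not depend on
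$M$ or $r$. Since $d_W$ is the $L^2$ distance between quantile functions, the
matrix is a Gaussian kernel matrix at distinct points of a Euclidean space.
Hence $\Lambda>0$ almost surely. By the Schur product theorem and
$r_\X(x,x)=1$, we have $(k(z_i,z_j))_{i,j\le t}\succeq\Lambda I$. Thus
\[
 \sqrt\Lambda\,|a|\le\Big\|\sum_ia_ik(\cdot,z_i)\Big\|_\cH
 \le\sigma_t(x)+\|\psi_{t,x}\|_\cH\le2\sqrt\kappa .
\]
Padding $a$ with zeros in \eqref{eq:ls} gives
$\sigma_v(x)\le\sigma_t(x)+\|\psi_{v,x}-\psi_{t,x}\|_\cH$ for $v\ge t$. So
\eqref{eq:cal} holds with
\[
 \Delta=2\sqrt{\kappa/\Lambda}\,|\epsilon|+\max_t\|g_t-g\|
 +B\max_{t,v}\sup_x\|\psi_{v,x}-\psi_{t,x}\|_\cH .
\]
The first term tends to zero in probability because
$\E|\epsilon|^2\le nc_0/r$. The second does so by \eqref{eq:mc}. The third does
so by the argument for \eqref{eq:mc}, applied to the bounded continuous
$\cH$-valued map $z\mapsto k(\cdot,z)$ in place of $f$.

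\medskip\noindent\textbf{Step 2: telescoping.}
Define a nonincreasing sequence in $[-C,C]$ by
\[
 \Gamma_{n_0}=C,\qquad
 \Gamma_{t+1}=\min\{\Gamma_t,\ g(x_{t+1})+B\sigma_t(x_{t+1})\}.
\]
By \eqref{eq:cal},
\[
 \|\mu_t\|\le C+\Delta,\qquad T_t\le\Gamma_t+\Delta,\qquad
 \mu_t(x_{t+1})\ge\Gamma_{t+1}-2B\sigma_t(x_{t+1})-\Delta .
\]
Insert these in
$\EI_t(x_{t+1})\le(T_t-\mu_t(x_{t+1}))^++\sigma_t(x_{t+1})$ and average over
$t$ to get
\begin{equation}\label{eq:rho}
 \rho:=\min_{n_0\le t<n}\EI_t(x_{t+1})
 \le\frac{2C}{L}+\frac{2B+1}{L}\sum_{t=n_0}^{n-1}\sigma_t(x_{t+1})+2\Delta .
\end{equation}

\medskip\noindent\textbf{Step 3: the gap.}
Let $t$ attain this minimum. Restricting the integral in \eqref{eq:EI} to
$y\ge c$ shows that, for all $x\in\X$ and $c\ge0$,
\[
 \Phi(-c)\big(T_t-\mu_t(x)+c\,\sigma_t(x)\big)\le\EI_t(x)\le\rho .
\]
Taking $c=0$ gives $T_t\le\mu_t(x_s)+2\rho$. Taking $c>0$ gives
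$\|\sigma_t\|\le(2C+2\Delta+\rho/\Phi(-c))/c$. By \eqref{eq:cal}, both $\mu_t$
and $\mu_n$ are uniformly within $\zeta=B\|\sigma_t\|+\Delta$ of $g$. Hence
\[
 g(\hat x_n)\le\mu_n(\hat x_n)+\zeta\le\mu_n(\hat x_t)+\zeta
 \le T_t+3\zeta\le g(x_s)+2\rho+4\zeta .
\]
The gap is therefore at most $8BC/c$ plus a multiple of $\rho+\Delta$ that
depends only on $B$ and $c$. Choose $c$ with $8BC/c\le\eta/2$. By Step~1,
\eqref{eq:rho} and Lemma~\ref{lem:var}, $\rho+\Delta\to_p0$ in the stated
iterated limit.\qed

\section{The vague prior (Remark~\ref{rem:rules})}\label{ec:vague}

Let $f=\beta_0+W$ for any constant $\beta_0$, and let the algorithm use the
Kriging formulas in the limit $\Omega\to\infty$. The process
$\tilde f=f-\bar y_1=W-W(z_1)-\epsilon_1$ and the differences
$\bar y_i-\bar y_1=\tilde f(z_i)+\epsilon_i$, $i\ge2$, do not involve
$\beta_0$. Under the prior $\beta_0\sim N(0,\Omega)$ and given these
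differences, the covariance of $\bar y_1$ with $\tilde f(z)$ does not depend on
$\Omega$, while the variance of $\bar y_1$ is at least $\Omega$. So in the
limit, $m_t-\bar y_1$ and $k_t$ are the posterior mean and covariance of
$\tilde f$ given the differences.

Subtracting $\bar y_1$ changes neither $\EI_t$, nor $\hat x_t$, nor the gap.
The proofs in Section~\ref{ec:main} therefore apply to $\tilde f$,
conditionally on $z_1$. All bounds are uniform in $z_1$ and $r$, because
$\tilde f$ has the same increments as $W$ and has variance at most
$\kappa=4\tau^2+\sigma_\epsilon^2$. The proof of Theorem~\ref{thm:fixed} also
applies with this $\kappa$: take $k$ to be the covariance of $W$, let $m$ be
any constant, and restrict the minimum in \eqref{eq:ls} to weights that sum to
one.

\end{document}
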